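# Local Moments without Smoothness of the Density

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of local moments of a distribution in $\Re^p$, for multiindices with any number $k\ge1$ of odd entries. Smoothness is assumed only for the local moment function, which we define in a weak sense that requires no density. An adjusted local sample moment is asymptotically normal at each point where this function is smooth and the data in small windows satisfy a nondegeneracy condition. We also determine the minimax rate over all distributions whose local moment function lies in a given Hölder ball of order $\beta$. The loss is squared error, integrated against the sampling distribution over an interior cube. The rate is $n^{-2\beta/(2\beta+2k+p)}$ if $k=1$ or $\beta\le k+p/2$, and it is $n^{-1/2}$ otherwise. No logarithmic factor occurs, even at the transition.

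*AMS subject classifications:* 62G07, 62G20, 62C20.

*Key words and phrases:* asymptotic normality, density derivative ratio, local dependence, local mean, minimax rate, singular distribution.

## 1. INTRODUCTION

Moments of the observations in a small window describe the slope of a multivariate distribution and the local interaction of its coordinates. Müller and Yan [11] called the normalized limits of such moments local moments. Their main result, Theorem 3.1 of [11], asserts asymptotic normality of the sample versions for a twice continuously differentiable density $f$ and a multiindex with $k\le2$ odd entries. The associated mean squared error is of order $n^{-4/(2k+p+4)}$. A local moment is a multiple of the ratio of a mixed derivative of $f$ to $f$, and this ratio can be smooth when $f$ is not. We ask what can be achieved if only the local moment is smooth.

Consider the order $(1,1)$ in two dimensions. Let $S$ be the square with center $z$ and side $2\gamma$, and let $U=(X-z)/\gamma$. The local moment is $\mu=f^{(11)}/(9f)$, and integration by parts gives
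$$\gamma^{-4}E\{(X_1-z_1)(X_2-z_2)\mid X\in S\}=E\{\tfrac94(1-U_1^2)(1-U_2^2)\,\mu(X)\mid X\in S\}.$$
The right side is a weighted integral of $\mu$. Roughness of $f$ distorts the weights, but the distortion can be read off from other moments in the same window and corrected.

This leads to two results. Theorem 3.1 below is a central limit theorem for the corrected statistic. It holds for every $k\ge1$, under smoothness of $\mu$ at the point and a nondegeneracy condition that admits discontinuous densities and some singular distributions. Theorem 3.2 drops the nondegeneracy condition as well, and gives the exact minimax rate for integrated squared error when $\mu$ lies in a Hölder ball of order $\beta$. For $\beta=2$, the rate $n^{-4/(2k+p+4)}$ is attained uniformly over all such distributions. For $k\ge2$, smoothness beyond $\beta=k+p/2$ brings no further gain.

Population local moments of arbitrary order were computed for smooth densities by Bruynooghe and Wynn [3]. Strähl, Ziegel and Dümbgen [15] developed local moment matching for general kernels, with asymptotic theory for derivatives up to order two of a four times differentiable density. The use of integration by parts to estimate $f'/f$ and its multivariate analogue is found in Cox [5] and Hyvärinen [9], and in a local polynomial form in Pinkse and Schurter [12]. Sasaki *et al.* [13] extended the least squares criterion to derivative ratios of any order, and obtained rates under a range condition in a reproducing kernel Hilbert space. Both of our estimators use weighted forms of their criterion.

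The closest precedent for Theorem 3.1 is the work of Holzmann and Meister [8]. They estimate a ratio of two bounded densities by local polynomials and assume smoothness of the ratio only. Rates for the gradient of $\log f$, which corresponds to $k=1$, are given by Wibisono, Wu and Yang [17] for sub-Gaussian densities with Lipschitz score, and by Bonis, Pham Ngoc and Tran [1] for smooth densities bounded away from zero on a torus. General results on Riesz representers, such as those in [4], use a mean square continuity condition that fails for our class. To our knowledge, neither the rates over all distributions nor their transition has been obtained before.

Section 2 defines local moment functions, and Section 3 contains the estimators and main results. Applications follow in Section 4, and proofs in Section 5.

## 2. LOCAL MOMENTS

Let $X$ have distribution $P$ on $\Re^p$, and let $\|x\|$ be the maximum norm. Put
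$$S=S(z,\gamma)=z+\gamma[-1,1)^p,\qquad U=(X-z)/\gamma .$$
Windows are half open because $P$ may charge their faces. We write $E_S$ for expectation given $X\in S$, and $E_0$ for expectation when $U$ is uniform on $[-1,1)^p$.

Fix a multiindex $\alpha$. Let $\kappa_i=1$ if $\alpha_i$ is odd and $\kappa_i=0$ otherwise, and put $k=|\kappa|$. The local moment of [11] is the limit as $\gamma\to0$ of
$$M_\gamma(z)=\gamma^{-k}E_S\,U^\alpha. \tag{2.1}$$
Define
$$c_\alpha=\prod_{i=1}^p(\alpha_i+\kappa_i+1)^{-1},\qquad T=(-1)^kc_\alpha D^\kappa,$$
$$W(u)=\prod_{\kappa_i=1}\frac{\alpha_i+2}{\alpha_i+1}\,(1-u_i^{\alpha_i+1})\prod_{\kappa_i=0}(\alpha_i+1)u_i^{\alpha_i}.$$
The polynomial $W$ is nonnegative on $[-1,1]^p$ and even in each coordinate. It satisfies $E_0W(U)=1$ and $TW(u)=u^\alpha$.

We call a locally bounded Borel function $\mu=\mu_\alpha$ a *local moment function* of order $\alpha$ for $P$ on an open set $V$ if
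$$\int T\varphi\,dP=\int\varphi\mu\,dP\qquad\text{for all }\varphi\in C_c^\infty(V). \tag{2.2}$$
It is unique up to $P$-null sets. If $P$ has a positive density $f\in C^k(V)$, then $\mu=c_\alpha D^\kappa f/f$.

A point $z$ is *regular* if, as $\gamma\to0$, the ratio $P(S)/(2\gamma)^p$ tends to a number $f(z)\in(0,\infty)$ and the conditional law of $U$ tends weakly to the uniform law. Every Lebesgue point at which a density is positive is regular. Hence $P$-almost every point is regular when $P$ is absolutely continuous.

**THEOREM 2.1.** (a) *Suppose that $V$ lies in the support of $P$ and that $M_\gamma$ converges locally uniformly on $V$ to a continuous function $\mu$. Then (2.2) holds.*

(b) *Suppose that (2.2) holds, that the closure of $S$ lies in $V$, and that $P(S)>0$. Then, for every polynomial $q$,*
$$\gamma^{-k}E_S\,[T(Wq)(U)]=E_S\,[W(U)q(U)\mu(X)]. \tag{2.3}$$
*In particular, $M_\gamma(z)\to\mu(z)$ at every regular point of $V$ at which $\mu$ is continuous.*

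At points that are not regular, we make no claim about the limit of (2.1), and the target is defined by (2.2). For a local mean and $q=1$, identity (2.3) is a form of the mean shift identity of Fukunaga and Hostetler [6].

If $k=0$, then $\mu=c_\alpha$ is a known constant. We therefore assume $k\ge1$ from now on.

## 3. LOCAL SAMPLE MOMENTS

Let $X_1,\dots,X_n$ be independent with law $P$. Let $N$ be the number of observations in $S$, and let $\hat E_S$ denote the average over them. The local sample moment of [11] is $\hat\mu(z)=\gamma^{-k}\hat E_SU^\alpha$.

Fix an integer $m\ge0$. Let $\pi(u)$ be the vector of monomials of degree at most $m$, beginning with the constant $1$, and let $e_0=(1,0,\dots,0)'$. With $\psi=T(W\pi)$, define
$$\hat G=\hat E_S[W\pi\pi'(U)],\qquad \tilde\mu(z)=\gamma^{-k}e_0'\hat G^{-1}\hat E_S\psi(U), \tag{3.1}$$
$$\hat s^2=(N\gamma^{2k})^{-1}\hat E_S\,[e_0'\hat G^{-1}\psi(U)]^2 .$$
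Set $\tilde\mu(z)=0$ and $\hat s=1$ if $N=0$ or $\hat G$ is singular. The *adjusted local sample moment* $\tilde\mu(z)$ is a rational function of finitely many local sample moments. For $m=0$ it equals $\hat\mu(z)/\hat E_SW(U)$.

We use two assumptions.

**(A1)** The point $z$ is in the support of $P$, and $\liminf_{\gamma\to0}E_S\,q(U)^2>0$ for every nonzero polynomial $q$.

**(A2)** $P$ has a local moment function $\mu$ near $z$. For some $\beta>0$, $L>0$ and some polynomial $q_0$ of degree at most $m$, we have $|\mu(x)-q_0(x-z)|\le L\|x-z\|^\beta$ near $z$.

Condition (A1) holds at every regular point. It also holds if $P$ has a density lying between two positive constants near $z$. A singular example is given in Section 4.1.

Let $\mathbf e_i$ be the $i$th unit multiindex, and put
$$\omega_i=E_0[U_i^2W(U)]=\begin{cases}(\alpha_i+2)/\{3(\alpha_i+4)\},&\alpha_i\text{ odd},\\ (\alpha_i+1)/(\alpha_i+3),&\alpha_i\text{ even}.\end{cases}$$

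**THEOREM 3.1.** *Let $k\ge1$, assume (A1) and (A2), and let $\gamma\to0$ and $nP(S)\to\infty$.*

(a) *There are nonrandom sequences $b_n=O(\gamma^\beta)$ and $s_n\asymp\{nP(S)\gamma^{2k}\}^{-1/2}$ such that $\hat s/s_n\xrightarrow{p}1$ and*
$$\{\tilde\mu(z)-\mu(z)-b_n\}/\hat s\xrightarrow{\mathscr D}\mathscr N(0,1). \tag{3.2}$$
*The term $b_n$ may be omitted if $nP(S)\gamma^{2k+2\beta}\to0$.*

(b) *Suppose in addition that $z$ is regular, $m=1$, $\mu$ is twice differentiable at $z$, and $n\gamma^{2k+p+4}\to\lambda^2$ with $\lambda\ge0$. Then*
$$(n\gamma^{2k+p})^{1/2}\{\tilde\mu(z)-\mu(z)\}\xrightarrow{\mathscr D}\mathscr N(\lambda b_\alpha,v_\alpha), \tag{3.3}$$
*where*
$$b_\alpha=\frac12\sum_{i=1}^p\omega_iD^{2\mathbf e_i}\mu(z),\qquad v_\alpha=\frac1{2^pf(z)}\prod_{i=1}^p(2\alpha_i+1)^{-1}.$$

The normalization and variance in (3.3) are those of [11], so the adjustment has no asymptotic cost in variance. Section 4.1 shows that it cannot be omitted.

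For comparison, if $f\in C^{k+2}$ and $f(z)>0$, expanding (2.3) with $q=1$ gives
$$M_\gamma-\mu=\frac{\gamma^2}{f}\sum_{i=1}^p\Big\{\frac{\omega_i}2D^{2\mathbf e_i}(\mu f)-\frac\mu6D^{2\mathbf e_i}f\Big\}+o(\gamma^2).$$
This agrees with the bias constant printed in [11] when $k=0$, and corrects it when $k\ge1$. For example, the local sample mean of standard normal data at $0$ has a symmetric distribution, whereas the printed constant is $-1/24$.

We now remove (A1). Given $\beta>0$, take $m=\lceil\beta\rceil-1$. For functions on $\Re^p$, put
$$\|g\|_\beta=\max_{|\nu|\le m}\sup_x|D^\nu g(x)|+\max_{|\nu|=m}\sup_{x\ne y}\frac{|D^\nu g(x)-D^\nu g(y)|}{\|x-y\|^{\beta-m}}.$$
Let $V=(-2,2)^p$ and $K=[-1,1]^p$. Let $\mathscr P=\mathscr P(\alpha,\beta,L)$ consist of **all** probability measures on $\Re^p$ that satisfy (2.2) on $V$ for some $\mu$ with $\|\mu\|_\beta\le L$.

In this class $\hat G$ may be nearly singular on most of the mass of $P$. At such points we use a second estimator, which pools the windows. Choose $\gamma\le1/2$ and $h=2^{-J}\le1/2$, both of exact order $n^{-1/(2\beta+2k+p)}$. Let $B$ be the tensor product cardinal B-spline of degree $m+k+2$ in each variable, and put $B_{jl}(x)=B(2^jx-l)$ for $l\in\mathbb Z^p$. Fix a function $\chi\in C^{m+k+1}$ that is polynomial on each grid cell of side $1/2$ and satisfies $1_K\le\chi\le1_{[-3/2,3/2]^p}$.

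Let $\hat g$ minimize
$$\Gamma(g)=\frac1n\sum_{i=1}^n\{\chi g^2-2T(\chi g)\}(X_i)\quad\text{over}\quad\mathscr G=\Big\{g=\sum_la_lB_{Jl}:\ \|g\|_\beta\le C_0L\Big\}, \tag{3.4}$$
where $C_0$ is the constant in Lemma 5.1. The restrictions of $\mathscr G$ to the support of $\chi$ form a compact convex set of finite dimension, so a measurable minimizer exists. The data enter (3.4) only through counts and sample moments of bounded order in the cells of side $h$.

Let $\tau$ be half the smallest eigenvalue of $G_0=E_0[W\pi\pi'(U)]$. For $z\in K$ define
$$\mu^*(z)=\begin{cases}\tilde\mu(z),&\text{if }N\ge1\text{ and }\lambda_{\min}(\hat G)\ge\tau,\\ \hat g(z),&\text{otherwise.}\end{cases} \tag{3.5}$$

**THEOREM 3.2.** *Let $k\ge1$, $\beta>0$ and $L>0$, and put*
$$r_n=\begin{cases}n^{-2\beta/(2\beta+2k+p)},&k=1\ \text{ or }\ \beta\le k+p/2,\\ n^{-1/2},&k\ge2\ \text{ and }\ \beta>k+p/2.\end{cases}$$
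*There are constants $c,C>0$ such that, for all large $n$,*
$$cr_n\le\inf_{\bar\mu}\sup_{P\in\mathscr P}E\int_K(\bar\mu-\mu)^2dP\le\sup_{P\in\mathscr P}E\int_K(\mu^*-\mu)^2dP\le Cr_n, \tag{3.6}$$
*where the infimum is over all estimators. The lower bound remains valid if $\mathscr P$ is restricted to distributions with positive $C^\infty$ densities. At each regular point $z\in K$ of a fixed $P\in\mathscr P$, we have $\mu^*(z)=\tilde\mu(z)$ with probability tending to one.*

Thus one estimator attains the minimax rate and has the limit laws of Theorem 3.1 at regular points. Its construction uses $\beta$ and $L$, and we do not address adaptation. Since the lower bound holds for smooth positive densities, the transition also occurs for local moments in the original sense (2.1).

The difference between $k=1$ and $k\ge2$ has a geometric source. For $k=1$, equation (2.2) forces $P$ to be spread out in the direction of differentiation. For $k\ge2$ it does not. For instance, if $\alpha=(1,1)$, the uniform law on $\{0\}\times[-2,2]$ satisfies (2.2) with $\mu=0$. The function $v=\chi x_1x_2$ then vanishes $P$-almost everywhere, but $Tv$ does not.

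## 4. APPLICATIONS OF LOCAL MOMENTS

### 4.1. *Rough and Singular Distributions*

Let $p=2$ and $\alpha=(1,2)$, and let $P$ be proportional to $e^{x_1}dx_1\,Q(dx_2)$ on $V$. Then $\mu=1/9$ for every $Q$.

Suppose first that $Q$ has density proportional to $1+|x_2|^s$, where $0<s<1$. The origin is regular, and (2.3) gives
$$M_\gamma(0)=\frac19\Big\{1+\frac{2s\,\gamma^s}{(s+1)(s+3)}+o(\gamma^s)\Big\}.$$
Given $N\ge1$, the unadjusted statistic has mean $M_\gamma(0)$ and variance of order $(N\gamma^2)^{-1}$. For $\gamma=n^{-1/8}$ it follows that $n^{1/4}\{\hat\mu(0)-\mu(0)\}\to\infty$ in probability. The same expression with $\tilde\mu$ has a normal limit by (3.3).

Now let $Q$ be the Cantor distribution. An interval of radius $\gamma$ about a point of the Cantor set contains a scaled copy of that set, of diameter at least $\gamma/3$, which carries a fixed fraction of the mass of the interval. No nonzero polynomial vanishes on the product of an interval and such a copy. By compactness of the possible rescaled positions and sizes, (A1) holds throughout the support of $P$ in $V$. Hence (3.2) applies, with $P(S)\asymp\gamma^{1+\log2/\log3}$. The statistic $\hat s$ does not use this exponent.

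### 4.2. *Conditional Scores*

Suppose that the first coordinate of $X$ has a positive conditional density given the others, continuously differentiable in $x_1$. If the conditional score $D^{\mathbf e_1}\log f(x_1\mid x_2,\dots,x_p)$ is locally bounded, it equals $3\mu_{\mathbf e_1}$. When it lies in a Hölder ball of order $\beta$, Theorem 3.2 gives the risk $O(n^{-2\beta/(2\beta+2+p)})$ on $K$, uniformly over all distributions of the conditioning variables.

### 4.3. *Measures of Local Dependence*

For $i\ne j$, put $\rho=9(\mu_{\mathbf e_i+\mathbf e_j}-\mu_{\mathbf e_i}\mu_{\mathbf e_j})$. For a smooth positive density, this is the dependence function $D^{\mathbf e_i+\mathbf e_j}\log f$ of Holland and Wang [7]. Define $\tilde\rho$ by inserting the estimators (3.1), and let $\hat s$ be the standard error for the order $\mathbf e_i+\mathbf e_j$.

**COROLLARY 4.1.** *Assume (A1), and assume (A2) for these three orders with a common $\beta$. If $\gamma\to0$, $nP(S)\gamma^4\to\infty$ and $nP(S)\gamma^{4+2\beta}\to0$, then*
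$$\{\tilde\rho(z)-\rho(z)\}/(9\hat s)\xrightarrow{\mathscr D}\mathscr N(0,1).$$

## 5. PROOFS AND AUXILIARY RESULTS

We write $P_n$ for the empirical measure, $\|\cdot\|_P$ for the norm of $L^2(P)$, and $|R|$ for the volume of $R$. Grid cells and dyadic cubes are half open. In Sections 5.3 and 5.4, constants do not depend on $n$ or on $P\in\mathscr P$.

### 5.1. *Proof of Theorem 2.1*

If $\kappa_i=1$, then $Wq$ and its derivatives in the other variables vanish on the faces $u_i=\pm1$. No boundary terms therefore arise when we integrate by parts once in each such coordinate.

(a) For $\varphi\in C_c^\infty(V)$, put
$$I_\gamma=(2\gamma)^{-p}\int\varphi(z)M_\gamma(z)P(S(z,\gamma))\,dz .$$
By Fubini's theorem and uniform convergence,
$$I_\gamma=\int E_0[(\varphi M_\gamma)(x-\gamma U)]\,P(dx)\to\int\varphi\mu\,dP .$$
On the other hand, inserting (2.1), using $u^\alpha=TW(u)$ and integrating by parts gives
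$$I_\gamma=\gamma^{-k}\int E_0[\varphi(x-\gamma U)\,TW(U)]\,P(dx)=\int E_0[(T\varphi)(x-\gamma U)W(U)]\,P(dx).$$
The last expression tends to $\int T\varphi\,dP$.

(b) Put $F=Wq\,1_{[-1,1)^p}$ and $H=T(Wq)1_{[-1,1)^p}$. Then $TF=H$ in the sense of distributions. Let $\vartheta$ be a smooth probability density with compact support in $(0,1)^p$. Put $F_\varepsilon(u)=\int F(u+\varepsilon y)\vartheta(y)\,dy$, and define $H_\varepsilon$ likewise.

We have $TF_\varepsilon=H_\varepsilon$. Because the cube is half open, $F_\varepsilon\to F$ and $H_\varepsilon\to H$ boundedly at every point. Apply (2.2) to $F_\varepsilon((x-z)/\gamma)$ and let $\varepsilon\to0$. This gives (2.3). The last assertion follows by taking $q=1$ and using $E_0W(U)=1$. ∎

### 5.2. *Proof of Theorem 3.1*

Put $G=E_S[W\pi\pi'(U)]$ and $\Sigma=E_S[\psi\psi'(U)]$. Both matrices are bounded. By compactness, the lower bound in (A1) is uniform over the unit sphere of any finite dimensional space of polynomials.

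We have $Wq^2\ge(Wq)^2/\max W$ on the cube. Also, the map $q\mapsto T(Wq)$ is injective, since $Wq$ is recovered from $D^\kappa(Wq)$ by integrating from $-1$ in each odd coordinate. Hence the eigenvalues of $G$ and $\Sigma$ are bounded away from zero for small $\gamma$.

Define $\theta$ by $\pi(u)'\theta=q_0(\gamma u)$. Then $\theta$ is bounded and $e_0'\theta=\mu(z)$. Let
$$\eta=\gamma^{-k}\psi(U)-W(U)\pi(U)\pi(U)'\theta .$$
When $\hat G$ is invertible,
$$\tilde\mu(z)-\mu(z)=e_0'\hat G^{-1}\hat E_S\eta. \tag{5.1}$$
By (2.3) and (A2),
$$E_S\eta=E_S[W(U)\pi(U)\{\mu(X)-q_0(X-z)\}]=O(\gamma^\beta). \tag{5.2}$$

Put $b_n=e_0'G^{-1}E_S\eta$ and $\eta^\circ=\eta-W\pi\pi'(U)\,G^{-1}E_S\eta$. Then $E_S\eta^\circ=0$ and
$$\tilde\mu(z)-\mu(z)-b_n=e_0'\hat G^{-1}\hat E_S\eta^\circ .$$
Uniformly on the window, $\gamma^k\eta^\circ=\psi(U)+O(\gamma^k)$. This vector is therefore bounded, and its covariance matrix is $\Sigma+O(\gamma^k)$.

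Given $N$, the observations in $S$ are independent with law $P(\cdot\mid S)$. Moreover $N/\{nP(S)\}\xrightarrow{p}1$. Consequently $\hat G-G$ and $\hat E_S\psi\psi'-\Sigma$ tend to zero in probability, and $N^{1/2}\gamma^k\hat E_S\eta^\circ=O_p(1)$. We may thus replace $\hat G^{-1}$ by $G^{-1}$. The Berry–Esseen theorem, applied conditionally on $N$, now proves (a) with
$$s_n^2=\frac{e_0'G^{-1}\Sigma G^{-1}e_0}{nP(S)\gamma^{2k}} .$$

In case (b), take $q_0$ to be the linear Taylor polynomial of $\mu$. Regularity and the symmetry of $W$ give $G\to\operatorname{diag}(1,\omega_1,\dots,\omega_p)$, so $G^{-1}e_0\to e_0$. A second order expansion in (5.2) gives $b_n/\gamma^2\to b_\alpha$. The first entry of $\psi$ is $u^\alpha$, and therefore
$$n\gamma^{2k+p}s_n^2\to E_0U^{2\alpha}/\{2^pf(z)\}=v_\alpha .\qquad∎$$

### 5.3. *Proof of Theorem 3.2: Upper Bound*

We use three standard properties of B-splines [2]. The span of the $B_{jl}$, $l\in\mathbb Z^p$, with locally finite sums allowed, increases with $j$. It contains the polynomials of degree at most $m$. The translates of $B$ that do not vanish on the unit cube are linearly independent there.

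By the last property, there is a bounded function $\tilde B$ supported in $[0,1]^p$ with $\int\tilde B(y)B(y-l)\,dy=1_{\{l=0\}}$. Put
$$a_{jl}(g)=\int g(2^{-j}(l+y))\tilde B(y)\,dy,\qquad \Pi_jg=\sum_la_{jl}(g)B_{jl}.$$
Then $\Pi_j$ fixes every spline of level $j$. With $d_{0l}=a_{0l}$ and $d_{jl}(g)=a_{jl}(g-\Pi_{j-1}g)$ for $j\ge1$, we obtain
$$\Pi_Jg=\sum_{j=0}^J\sum_ld_{jl}(g)B_{jl}. \tag{5.3}$$
Choose an integer $w$ so large that the cube
$$R_{jl}=2^{-j}\big(l+[-w,w+1)^p\big)$$
contains the supports of $B_{jl}$ and of the functional $d_{jl}$. For each $j$, these cubes have overlap $(2w+1)^p$.

**LEMMA 5.1.** *There are constants $C,C_0$ such that $\sup|\Pi_Jg-g|\le C\|g\|_\beta h^\beta$, $\|\Pi_Jg\|_\beta\le C_0\|g\|_\beta$, and*
$$|d_{jl}(g)|\le C\min\Big\{\|g\|_\beta2^{-j\beta},\ \frac1{|R_{jl}|}\int_{R_{jl}}|g|\,dx\Big\}. \tag{5.4}$$

*Proof.* Normalize so that $\|g\|_\beta=1$. The functional $d_{jl}$ is integration against a function bounded by $C2^{jp}$, which gives the second bound in (5.4). For $j\ge1$ it annihilates polynomials of degree at most $m$, so Taylor's theorem gives the first bound. For $j=0$ the first bound is immediate.

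Let $t_x$ be the Taylor polynomial of $g$ at $x$ of degree $m$. In $\Pi_Jg-t_x=\Pi_J(g-t_x)$, the B-splines whose supports contain $x$ have coefficients $O(h^\beta)$. Hence
$$|D^\nu(\Pi_Jg-g)(x)|\le Ch^{\beta-|\nu|}\quad(|\nu|\le m),\qquad |D^\nu\Pi_Jg(x)|\le Ch^{\beta-m-1}\quad(|\nu|=m+1).$$
The first estimate gives the approximation bound, and it bounds the Hölder quotients of $\Pi_Jg$ for $\|x-y\|\ge h$. The second bounds them for $\|x-y\|<h$. ∎

The next lemma removes the logarithm at $\beta=k+p/2$. A smooth function that is small in $L^1(P)$ on a cube is also small in Lebesgue mean, up to a defect that is summable over all scales.

For a cube $R$, put $A(R)=\{P(R)|R|\}^{1/2}$. Let $A_i(R)$ be the sum of $A(R')$ over the $2^{ip}$ dyadic subcubes $R'$ of generation $i$. By the Cauchy–Schwarz inequality, $A_i(R)$ is nonincreasing in $i$. Define
$$\Delta(R)=\sum_{i\ge1}2^{-i}\{A(R)-A_i(R)\}\ge0 .$$

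**LEMMA 5.2.** *Let $P$ be any probability measure.*

(a) *The sum of $\Delta(R)$ over all dyadic subcubes $R$ of a cube $R_0$, including $R_0$, is at most $2A(R_0)$.*

(b) *Let $\beta>1$ and $\|v\|_\beta\le L'$. If $R$ has side $t$ and $P(R)>0$, then*
$$\min\Big\{t^\beta,\frac1{|R|}\int_R|v|\,dx\Big\}\le C\Big\{\frac1{P(R)}\int_R|v|\,dP+t^\beta\frac{\Delta(R)}{A(R)}\Big\},$$
*where $C$ depends only on $p,\beta,L'$.*

*Proof.* (a) Generation $j$ contributes $\sum_i2^{-i}\{A_j(R_0)-A_{j+i}(R_0)\}$. For fixed $i$, the differences sum over $j$ to at most $iA(R_0)$. Finally, $\sum_ii2^{-i}=2$.

(b) Let $\ell$ and $P_R$ be Lebesgue measure and $P$, each restricted to $R$ and normalized. Let $\Lambda$ be the Lipschitz constant of $v$ on $R$. On each subcube of generation $i$, let $v_i$ equal the infimum of $|v|$ over that subcube. Then $v_0$ is a nonnegative constant, $v_i\uparrow|v|$, and
$$0\le v_i-v_{i-1}\le2^{1-i}t\Lambda .$$
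Summing over the subcubes of generation $i$, we have
$$\sum_{R'}\{\ell(R')^{1/2}-P_R(R')^{1/2}\}^2=2\{1-A_i(R)/A(R)\}.$$
The inequality $x\le2y+2(\sqrt x-\sqrt y)^2$ therefore yields
$$\int(v_i-v_{i-1})\,d\ell\le2\int(v_i-v_{i-1})\,dP_R+8t\Lambda\,2^{-i}\{1-A_i(R)/A(R)\}.$$
Put $M=\int|v|\,d\ell$ and $\delta=\Delta(R)/A(R)$. Summation over $i$ gives
$$M\le2\int|v|\,dP_R+8t\Lambda\delta .$$

On $R$, write $v$ as its Taylor polynomial of degree $m$ plus a remainder. The remainder is $O(t^\beta)$ and its gradient is $O(t^{\beta-1})$. Equivalence of norms for polynomials on a cube then gives $t\Lambda\le C(M+t^\beta)$. Thus
$$M\le2\int|v|\,dP_R+C_1\delta(M+t^\beta).$$
If $C_1\delta\le1/2$, absorb the term containing $M$ on the left. Otherwise $t^\beta\le2C_1\delta t^\beta$. The assertion follows in both cases. ∎

**LEMMA 5.3.** *For each $P\in\mathscr P$ there are nonnegative random variables $Y,Y'$, with $EY^2\le Ch^{2\beta}$ and $EY'\le Cr_n$, such that almost surely*
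$$|(P_n-P)Tv|\le Y\|v\|_P+Y'\qquad\text{for all }v=\chi(g_1-g_2),\quad g_1,g_2\in\mathscr G .$$

*Proof.* All these functions satisfy $\|v\|_\beta\le C$. Let $\mathscr F$ be the space of functions that vanish outside a fixed large cube and are polynomials of at most a fixed large degree on each cell of side $h$. Choose the cube and the degree so that $\mathscr F$ contains $Tv$, $T\Pi_Jv$ and $vg$ for all such $v$ and all $g\in\mathscr G$. Its dimension is at most $Ch^{-p}$.

Take an $L^2(P)$-orthonormal basis $(F_i)$ of $\mathscr F$ modulo null functions, and put $Z^2=\sum_i\{(P_n-P)F_i\}^2$. The null functions form a finite dimensional space, so almost surely they all vanish on the sample. Hence
$$|(P_n-P)F|\le Z\|F\|_P\quad(F\in\mathscr F),\qquad EZ^2\le\frac{C}{nh^p}\le Ch^{2\beta+2k}. \tag{5.5}$$

*Case 1: $k=1$.* Say $\kappa=\mathbf e_1$, and put
$$H(x)=c_\alpha^{-1}\int_0^{x_1}\mu(s,x_2,\dots,x_p)\,ds .$$
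By mollification, (2.2) extends to continuous functions with compact support in $V$ and a continuous $x_1$-derivative. Applying it to $\varphi e^{-H}$ gives
$$\int(D^{\mathbf e_1}\varphi)\,e^{-H}dP=0\qquad\text{for all }\varphi\in C_c^\infty(V).$$
So on $V$, the measure $e^{-H}P$ is the product of Lebesgue measure in $x_1$ and a measure in the remaining variables. Also $|H|\le2L/c_\alpha$ on $V$.

A polynomial $q$ of bounded degree on an interval of length $h$ satisfies $\int(dq/dx)^2\le Ch^{-2}\int q^2$. Applying this in $x_1$ on each cell gives $\|Tv\|_P\le Ch^{-1}\|v\|_P$. By (5.5), we may take $Y=Ch^{-1}Z$ and $Y'=0$.

*Reduction for $k\ge2$.* The piecewise polynomial $v-\Pi_Jv$ is bounded by $Ch^\beta$. Equivalence of norms on each cell gives $\sup|T(v-\Pi_Jv)|\le Ch^{\beta-k}$. By (5.3) and (5.5),
$$|(P_n-P)Tv|\le Ch^{\beta-k}Z+\sum_{j=0}^J\sum_{l\in I_j}|d_{jl}(v)|\,|\xi_{jl}|,\qquad \xi_{jl}=(P_n-P)TB_{jl}. \tag{5.6}$$
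Here $I_j$ consists of the $l$ for which $R_{jl}$ meets the support of $\chi$ and $P(R_{jl})>0$. All other terms vanish almost surely.

The first term in (5.6) has expectation at most $Ch^{2\beta}\le Cr_n$, and we include it in $Y'$. For the sum, note that $\#I_j\le C2^{jp}$ and
$$E\xi_{jl}^2\le C2^{2jk}P(R_{jl})/n,\qquad 2^{-j\beta}E|\xi_{jl}|\le Cn^{-1/2}2^{j(k+p/2-\beta)}A(R_{jl}). \tag{5.7}$$

*Case 2: $k\ge2$ and $\beta\ne k+p/2$.* By (5.4), the sum in (5.6) is at most $C\sum_{j,l}2^{-j\beta}|\xi_{jl}|$, which does not depend on $v$. Bounded overlap and the Cauchy–Schwarz inequality give $\sum_{l\in I_j}A(R_{jl})\le C$. By (5.7), the expectation is therefore at most
$$Cn^{-1/2}\sum_{j=0}^J2^{j(k+p/2-\beta)}.$$
For $\beta>k+p/2$ this is $O(n^{-1/2})$. For $\beta<k+p/2$ it is of order $n^{-1/2}h^{\beta-k-p/2}\asymp h^{2\beta}$. Include this bound in $Y'$ and take $Y=0$.

*Case 3: $k\ge2$ and $\beta=k+p/2$.* Here $\beta>1$. By (5.4), Lemma 5.2(b) and the Cauchy–Schwarz inequality,
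$$|d_{jl}(v)|\le C\,\frac{\|v1_{R_{jl}}\|_P}{P(R_{jl})^{1/2}}+C2^{-j\beta}\frac{\Delta(R_{jl})}{A(R_{jl})}. \tag{5.8}$$
By bounded overlap, the first term of (5.8) contributes at most $Y\|v\|_P$ to (5.6), where
$$Y=C\sum_{j=0}^J\Big\{\sum_{l\in I_j}\xi_{jl}^2/P(R_{jl})\Big\}^{1/2}.$$
Minkowski's inequality and (5.7) give
$$(EY^2)^{1/2}\le Cn^{-1/2}\sum_{j=0}^J2^{j(k+p/2)}\le Ch^\beta .$$
The contribution of the second term of (5.8) does not depend on $v$, and we include it in $Y'$. By (5.7), its expectation is at most $Cn^{-1/2}\sum_{j,l}\Delta(R_{jl})$.

To bound this sum we use the familiar device of shifted dyadic grids; compare [10]. The cube $R_{jl}$ has side $2^{-j}(2w+1)$ and lower corner $2^{-j}a$ for some $a\in\mathbb Z^p$. Since $2w+1$ is odd, we can write
$$a=2^jy+(2w+1)s,\qquad y\in\mathbb Z^p,\quad s\in\{0,\dots,2^j-1\}^p.$$
Thus $R_{jl}$ is a dyadic subcube of $y+[0,2w+1)^p$. This larger cube meets the support of $\chi$, so only a bounded number of values of $y$ occur. The cubes $R_{jl}$ are distinct, and Lemma 5.2(a) gives $\sum_{j,l}\Delta(R_{jl})\le C$. Hence $EY'\le Cn^{-1/2}=Cr_n$. ∎

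We can now bound the risk of $\hat g$. Write $\|g\|_\chi^2=\int\chi g^2dP$. By mollification, (2.2) applies to $\chi g$ for $g\in\mathscr G$. Hence
$$E\Gamma(g)=\|g-\mu\|_\chi^2-\|\mu\|_\chi^2 .$$
By Lemma 5.1, $g_0=\Pi_J\mu$ belongs to $\mathscr G$ and $\sup|g_0-\mu|\le Ch^\beta$. Put $v=\chi(\hat g-g_0)$ and $d=\|\hat g-\mu\|_\chi$. From $\Gamma(\hat g)\le\Gamma(g_0)$, (5.5) and Lemma 5.3 we obtain
$$\begin{aligned}d^2&\le Ch^{2\beta}+|(P_n-P)\{v(\hat g+g_0)\}|+2|(P_n-P)Tv|\\&\le Ch^{2\beta}+(CZ+2Y)\|v\|_P+2Y' .\end{aligned}$$
Since $\chi^2\le\chi$, we have $\|v\|_P\le d+Ch^\beta$. It follows that $d^2\le C(h^{2\beta}+Z^2+Y^2+Y')$, and so
$$E\int_K(\hat g-\mu)^2dP\le Cr_n. \tag{5.9}$$

Next, let $z\in K$ be in the support of $P$, and let $\mathscr E_z$ be the event in the first line of (3.5). Relations (5.1) and (5.2) do not use (A1). With $q_0$ the Taylor polynomial of $\mu$ at $z$, we have $|\eta|\le C\gamma^{-k}$ and $|E_S\eta|\le C\gamma^\beta$, uniformly in $z$ and $P$. On $\mathscr E_z$ the norm of $\hat G^{-1}$ is at most $1/\tau$. Since $N$ is binomial, $E[N^{-1};N\ge1]\le2/\{nP(S)\}$. Conditioning on $N$ gives
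$$E[\{\tilde\mu(z)-\mu(z)\}^2;\mathscr E_z]\le C\gamma^{2\beta}+\frac C{n\gamma^{2k}P(S(z,\gamma))}. \tag{5.10}$$

Cover $K$ by at most $C\gamma^{-p}$ disjoint cells of side $\gamma$. The window $S(z,\gamma)$ contains the cell in which $z$ lies, so
$$\int_K\frac{P(dz)}{P(S(z,\gamma))}\le C\gamma^{-p}.$$
Integrating (5.10) and adding (5.9) proves the upper bound in (3.6).

Finally, at a regular point $n\gamma^p\to\infty$ implies $N\to\infty$ and $\hat G\to G_0$ in probability. The probability of $\mathscr E_z$ therefore tends to one. ∎

### 5.4. *Proof of Theorem 3.2: Lower Bound*

The first construction is the classical one for derivative estimation; compare Stone [14]. Let $f_0$ be a positive $C^\infty$ density that is constant on $V$. Take a nonzero $\zeta\in C_c^\infty((0,1)^p)$ with $\int\zeta=0$ and $|\zeta|\le1$. Since $\zeta$ has compact support, $D^\kappa\zeta\not\equiv0$. For $0<a\le1/2$ and $\sigma_l\in\{0,1\}$, $l\in\{0,\dots,h^{-1}-1\}^p$, put
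$$f_\sigma(x)=f_0(x)\Big\{1+ah^{\beta+k}\sum_l\sigma_l\zeta(x/h-l)\Big\}.$$
The local moment function of this density on $V$ is
$$\mu_\sigma(x)=c_\alpha ah^\beta\sum_l\sigma_l\Big(\frac{D^\kappa\zeta}{1+ah^{\beta+k}\zeta}\Big)(x/h-l).$$
Its derivatives of order $i\le m+1$ are bounded by $Cah^{\beta-i}$. Hence $\|\mu_\sigma\|_\beta\le Ca\le L$ for a small fixed $a$.

Changing one $\sigma_l$ changes $\mu_\sigma$ on one cell only, by a function whose squared Lebesgue integral is at least $ch^{2\beta+p}$. The chi-square divergence between the two densities is at most $Ch^{2\beta+2k+p}\le C/n$. All $f_\sigma$ are bounded below on $K$ by a common positive constant. Assouad's lemma [16, Chapter 2], applied to the $h^{-p}$ cells, gives the lower bound $ch^{2\beta}$. This holds for every $k\ge1$.

Now let $k\ge2$. We may assume that $\kappa=(1,\kappa')$, where $\kappa'\ne0$. Write $x=(x_1,y)$, and choose $f_0$ and $\zeta$ as above, but as functions of $y\in\Re^{p-1}$. Let $\phi$ be the standard normal density, and put $\delta=1/(2\sqrt n)$ and $\varepsilon^2=\delta/a$. For $i=0,1$, let $P^{(i)}$ have the positive $C^\infty$ density
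$$\varepsilon^{-1}\phi(x_1/\varepsilon)\,f_0(y)\{1+i\delta\zeta(y)\}.$$
Since $\kappa'\ne0$, the local moment functions on $V$ are
$$\mu^{(0)}=0,\qquad \mu^{(1)}(x)=-c_\alpha a\,x_1\frac{D^{\kappa'}\zeta(y)}{1+\delta\zeta(y)} .$$
Multiply $\mu^{(1)}$ by a fixed smooth cutoff in $x_1$ that equals one on $[-2,2]$. The product has Hölder norm at most $Ca$, so both distributions belong to $\mathscr P$ for a small fixed $a$.

The chi-square divergence of $P^{(1)}$ from $P^{(0)}$ is at most $\delta^2=1/(4n)$. The total variation distance between the laws of the two samples is therefore bounded away from one. For large $n$ we have $\varepsilon\le1$, and
$$\int_K(\mu^{(1)}-\mu^{(0)})^2dP^{(0)}\ge c\,\varepsilon^2\ge c'n^{-1/2}.$$
Since $P^{(1)}\ge P^{(0)}/2$, under either distribution the loss is at least half the squared error in $L^2(K,P^{(0)})$. Le Cam's two point method [16, Chapter 2] gives the lower bound $cn^{-1/2}$ for every $\beta$. The two bounds together give $cr_n$. ∎

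### 5.5. *Proof of Corollary 4.1*

Let $s_n\asymp\{nP(S)\gamma^4\}^{-1/2}$ be the sequence in Theorem 3.1 for the order $\mathbf e_i+\mathbf e_j$. The assumptions give $s_n\to0$ and $\gamma^\beta=o(s_n)$. By Theorem 3.1(a), the errors of the two first order estimators are $O_p(\gamma^\beta+\gamma s_n)=o_p(s_n)$. Hence
$$\tilde\rho(z)-\rho(z)=9\{\tilde\mu_{\mathbf e_i+\mathbf e_j}(z)-\mu_{\mathbf e_i+\mathbf e_j}(z)\}+o_p(s_n),$$
and (3.2) completes the proof. ∎
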